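# Outlier Magnitude Thresholds for Robust Low-rank Matrix Completion over the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix completion (RMC) is often carried out by minimizing an $\ell_1$ or Huber loss over matrices of fixed rank. We determine, up to logarithmic factors, how large the outliers can be before the global minimizers of the Grassmann formulation of Huang, Ma and Lai leave the true matrix. We consider an incoherent, well-conditioned $n\times n$ matrix of fixed rank, sampled at random with $d$ observations per row on average, where $\log n\ll d\le n/2$. A small constant fraction of the observations, at random positions, carries arbitrary errors. The decisive quantity is the largest $\ell_1$ norm $m$ of the errors in a row or column. When the penalty on the unobserved entries is negligible, recovery in the $\ell_1$ limit is exact whenever $m\le cd^2/\log d$ and fails whenever $m\ge Cd^2$. Neither order can be improved. A suitably large penalty raises the tolerance to order $nd/\log n$, and no penalty raises it beyond order $nd$. For $d=n^\delta$ and independent power-law outliers, the critical tail index is exactly $(1+\delta)/(2\delta)$ with a negligible penalty, and exactly $1$ with a suitable one.

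## I. Introduction

Robust matrix completion asks for a low-rank matrix when some entries are missing and some of the others are wrong. The convex approach penalizes the nuclear norm of the low-rank part and the $\ell_1$ norm of the errors. Its recovery guarantees restrict the positions and signs of the errors, but allow arbitrary magnitudes [2], [3].

For large problems, the nuclear norm is usually replaced by a rank constraint. Huang, Ma and Lai [1] proposed such a formulation over the Grassmann manifold, with a weight $\gamma$ on the outliers and a weight $\lambda$ on the unobserved entries. They proved that their alternating manifold proximal gradient method (AManPG) finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. Their implementation fixes $\lambda=10^{-8}$ and decreases $\gamma$ by continuation. They also suggest that the formulation is more robust than the convex one. In their synthetic tests, the outliers are on the same scale as the true entries.

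In this paper, we ask when the global minimizer of this formulation is the right matrix. The answer limits what can be gained from any better solver. A sufficiently large outlier will clearly be fitted, and a first guess is that it must outweigh all of the roughly $nd$ observations. We show that with a negligible $\lambda$, an outlier of order $d^2$ already suffices, and that this order is exact. We then show that the tolerance depends on $\lambda$ and $\gamma$ through $n\lambda^2/\gamma$, and we determine this dependence up to logarithmic factors. In particular, letting $\lambda$ decrease in proportion to $\sqrt\gamma$, with a suitable constant, gives nearly the best tolerance available to the formulation.

Section II reviews earlier work and describes our setting and results. Section III constructs the lower bounds, and Section IV gives the matching recovery guarantees. Section V treats heavy-tailed outliers, and Section VI concludes. The proofs are in the appendices.

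## II. Problem Formulation

### A. Related Work

Let $\Omega$ be the set of observed entries of $M$, and let $\bar\Omega$ be its complement. The formulation of [1] is

$$
\min_{U\in \mathrm{Gr}(n,r),\,V,\,S}\ \tfrac12\|\mathcal P_\Omega(UV^\top-M+S)\|_F^2+\tfrac{\lambda^2}{2}\|\mathcal P_{\bar\Omega}(UV^\top)\|_F^2+\gamma\|\mathcal P_\Omega(S)\|_1. \tag{1}
$$

Its second term comes from Boumal and Absil [4]. Eliminating $S$ and dividing by $\gamma$ turns (1) into

$$
\min_{\operatorname{rank}X\le r}\ \Phi_\gamma(X):=\sum_{\Omega}\phi_\gamma(X_{ij}-M_{ij})+\frac{\tau}{2n}\|\mathcal P_{\bar\Omega}(X)\|_F^2,\qquad \tau:=\frac{n\lambda^2}{\gamma}. \tag{2}
$$

Here $\phi_\gamma$ is the Huber function divided by $\gamma$. It is 1-Lipschitz and satisfies $|t|-\gamma/2\le\phi_\gamma(t)\le|t|$. We treat $\tau$ as a parameter and put $\phi_0(t)=|t|$. Then $\Phi_0$ is the objective of Cambier and Absil [5]. For $\tau=0$ it is the objective of LMaFit [6] and GRASTA [7].

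The closest observation to ours is empirical. Shen, Wen and Zhang [6] reported that their model works only when the sparse part does not dominate the low-rank part in magnitude. For dense Gaussian measurements there is no such restriction [8], but entrywise sampling lacks the isometry property used there.

For entrywise losses, Fattahi and Sojoudi [9] studied the nonnegative rank-one case. Gong, Lai and Ma [10] studied optimality conditions at the true factors under full observation, and Ma and Fattahi [11] showed that the true factors need not be locally optimal when the rank is overestimated. The global analysis of robust PCA in [12] assumes full observation and bounded outliers. Algorithms that remove large entries explicitly, such as [13], tolerate arbitrary magnitudes but do not minimize (2). Song, Woodruff and Zhong [14] gave approximation guarantees for fully observed $\ell_1$ low-rank approximation when the noise has a moment of order above one. We know of no earlier determination of the magnitude threshold for (2).

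### B. Our setting and contributions

**Assumption II.1** (Ground truth). $X^*=U^*V^{*\top}$ with $U^*,V^*\in\mathbb R^{n\times r}$. All rows of $U^*$ and $V^*$ have norm at most $K$, and $U^{*\top}U^*\succeq nI$, $V^{*\top}V^*\succeq nI$. The numbers $r$ and $K\ge1$ are fixed.

This is incoherence together with a bounded condition number, scaled so that typical entries have order one.

**Assumption II.2** (Observations). Independently, each entry is unobserved with probability $1-p$, belongs to the clean set $\Lambda$ with probability $(1-\rho)p$, and belongs to the contaminated set $\Gamma$ with probability $\rho p$. Thus $\Omega=\Lambda\cup\Gamma$. The rate $\rho\in(0,1/2]$ is fixed, $p\le1/2$, and $d:=np$ satisfies $d/\log n\to\infty$. Finally, $M=X^*+S^*$, where $S^*$ is any matrix supported on $\Gamma$. It may be chosen after $\Lambda$ and $\Gamma$ are drawn.

Both assumptions hold throughout. We write $\ell=\log d$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. "With high probability" means with probability tending to one. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $K$ and may change between occurrences.

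A *line* is a row or a column. The *line mass* $m(S^*)$ is the largest $\ell_1$ norm of a line of $S^*$. Let $m_*(\tau)$ be the supremum of those $m$ for which $X^*$ is the unique minimizer of $\Phi_0$ whenever $m(S^*)\le m$. For sufficiently small $\rho$, Theorems III.3 and IV.3 give the following bounds with high probability. The constants in the table may also depend on $\rho$.

| Range of $\tau=n\lambda^2/\gamma$ | Lower bound on $m_*(\tau)$ | Upper bound on $m_*(\tau)$ |
|---|---|---|
| $0\le\tau\le c/d$ | $cd^2/\ell$ | $Cd^2/\ell$ |
| $c/d\le\tau\le1$ | $cd^2/\ell$ | $Cd^2$ |
| $1\le\tau\le c\sqrt d$ | $c\min\{\tau d^2/\ell^2,\ nd/\log n\}$ | $C\min\{\tau d^2,\ nd\}$ |
| $C\sqrt d\le\tau\le cd$ | $cnd/\log n$ | $Cnd$ |

For $\tau\ge Cd$, the matrix $X^*$ is not a minimizer even when $S^*=0$.

The tolerance jumps at $\tau\asymp\sqrt d$ when $d=n^\delta$ with $\delta<2/3$. A constant-factor increase of $\tau$ takes it from at most order $d^{5/2}$ to at least order $nd/\log n$. For comparison, $\lambda=10^{-8}$, $n=5000$ and $\gamma\ge10^{-9}$ give $\tau\le5\times10^{-4}$.

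## III. Breakdown of the Fixed-Rank Formulation

### A. Properties of the Sampling Pattern

All the randomness that we need is collected in one lemma. Part (ii) is a weighted form of a standard discrepancy property of random graphs; compare [15].

**Lemma III.1.** With high probability, the following hold. Here $G$ is any of $\Omega,\Lambda,\Gamma,\bar\Omega$, and $\pi$ is the probability that an entry belongs to $G$.

(i) Every line has at most $2d$ entries in $\Omega$, and between $\rho d/2$ and $2\rho d$ entries in $\Gamma$.

(ii) For all nonnegative $a,b\in\mathbb R^n$, with $R=20\log(n\pi)\,(\|a\|_1\|b\|_\infty+\|a\|_\infty\|b\|_1)$,
$$
\tfrac\pi2\|a\|_1\|b\|_1-R\le\sum_Ga_ib_j\le2\pi\|a\|_1\|b\|_1+R .
$$

(iii) Uniformly over matrices $Z_{ij}=\langle\alpha_i,V_j^*\rangle+\langle U_i^*,\beta_j\rangle$ with $\alpha_i,\beta_j\in\mathbb R^r$,
$$
\sum_G|Z_{ij}|\ge\pi\|Z\|_1-o(n\pi)\Big(\sum_i\|\alpha_i\|+\sum_j\|\beta_j\|\Big).
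$$

(iv) The indicator matrix of $\Gamma$ satisfies $\|1_\Gamma-\rho p\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt d$.

*Proof.* See Appendix A.

### B. The Lower Bounds

**Definition III.2** (Breakdown). Fix $B\ge1$. Problem (2) *breaks down* if none of its global minimizers satisfies $\|X-X^*\|_\infty\le B$.

**Theorem III.3.** There are $c,C>0$, depending on $r,K,\rho,B$, such that with high probability the following hold for all $\gamma\in[0,1]$.

(a) If $\tau\le c$, then (2) breaks down for every $S^*$ with $m(S^*)\ge Cd^2$.

(b) For any $\tau\ge0$, it breaks down for every $S^*$ with $m(S^*)\ge Cnd$.

(c) If $\tau\le c\sqrt d$, it breaks down for some $S^*$ with $m(S^*)\le C(1+\tau)d^2$.

(d) If $\tau\le c/d$, it breaks down for some $S^*$ with $m(S^*)\le Cd^2/\ell$.

(e) If $\tau\ge Cd$, then $X^*$ is not a local minimizer of $\Phi_0$, whatever $S^*$ is.

*Proof.* See Appendix B.

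The mechanism in (a) is related to leverage in $\ell_1$ regression [16], except that the optimizer creates the leverage itself. Inflating one row of $U$ makes that row dominate the roughly $d$ columns in which it is observed. These columns then fit the outliers in that row and give up their other observations, of which there are about $d^2$ in total.

## IV. Recovery Analysis

In this section, we show that no construction is substantially cheaper than those above. The difficulty is that (2) has no incoherence constraint, so a competitor may have factor rows of very different sizes.

For $X$ of rank at most $r$, put $D=X-X^*$ and define
$$
\mathcal L=\sum_\Lambda|D_{ij}|+\frac\tau{4n}\sum_{\bar\Omega}D_{ij}^2,\qquad
\mathcal G=\sum_\Gamma\min\{|D_{ij}|,|S^*_{ij}|\},\qquad
Q=\sum_{i,j}\min\{|D_{ij}|,1\}.
$$
We have $|s-t|-|s|\ge-\min\{|t|,|s|\}$. We also have $xt+t^2/2\ge t^2/4-K^4\min\{|t|,1\}$ for $|x|\le K^2$. Therefore
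$$
\Phi_0(X)-\Phi_0(X^*)\ge\mathcal L-\mathcal G-K^4\tau Q/n. \tag{3}
$$
We must show that the loss $\mathcal L$ exceeds the gain $\mathcal G$.

The first lemma says that sampling preserves the size of every low-rank matrix once a few lines are shrunk. It builds on the row reweighting of Cohen et al. [17] and on well-conditioned $\ell_1$ bases, as used in [18].

**Lemma IV.1.** Suppose $\rho\le1/(512r^2)$ and the event of Lemma III.1 holds. For every $D$ of rank at most $2r$, there are $\tilde D$ and $\hat D$ of rank at most $2r$, entrywise no larger than $D$ in absolute value, with the following properties.

(i) $\tilde D=D$ outside at most $C\ell/p$ lines, and
$$
p\|\tilde D\|_1\le16\sum_\Lambda|D_{ij}|,\qquad\sum_\Gamma|\tilde D_{ij}|\le\tfrac12\sum_\Lambda|D_{ij}|.
$$

(ii) $\hat D=D$ outside at most $C\log n$ lines, and $\|\hat D\|_F^2\le16\sum_{\bar\Omega}D_{ij}^2$.

*Proof.* See Appendix C.

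The second lemma converts a small loss into control of the factors. Given $X=UV^\top$, let $e_x=\|U_x-U_x^*\|$ when the line $x$ is a row, and $e_x=\|V_x-V_x^*\|$ when it is a column. Put $\bar e_x=\min\{e_x,1\}$. Let $G(x)$ be the set of lines that meet $x$ in an entry of $G$. For $\theta>0$, define
$$
\mathcal C=\Big\{x:\sum_{y\in\Omega(x)}\bar e_y\ge\theta d\Big\},\qquad
E=\sum_x\bar e_x,\qquad N=E+\sum_{x\notin\mathcal C}e_x,\qquad N_2=\sum_{x:\,e_x\ge1}e_x^2 .
$$
The inflated row in Theorem III.3(a) is the typical member of $\mathcal C$.

**Lemma IV.2.** Under the hypotheses of Lemma IV.1, there are $\varepsilon_0,\theta>0$, depending only on $r,K$, such that the following holds for large $n$. Every $X$ with $\mathcal L\le\varepsilon_0nd$ has a factorization for which
$$
cQ\le nE\le CQ,\qquad|\mathcal C|\le C\ell E/d,\qquad\mathcal L\ge c\,(dN+\tau N_2). \tag{4}
$$

*Proof.* See Appendix D.

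We can now state the main recovery result.

**Theorem IV.3.** There are $\rho_0,c_0,c,C>0$, depending only on $r,K$, such that for $\rho\le\rho_0$ the following holds with high probability. Let $0\le\tau\le c_0d$, and let $S^*$ satisfy one of these conditions:

(a) $m(S^*)\le cd^2/\ell$;

(b) $\|S^*\|_1\le cd^2$;

(c) $m(S^*)\le c\min\{\tau d^2/\ell^2,\ nd/\log n\}$;

(d) $\tau\ge C\sqrt d$ and $m(S^*)\le cnd/\log n$.

Then every $X$ of rank at most $r$ satisfies
$$
\Phi_0(X)-\Phi_0(X^*)\ge c\max\big\{pQ,\ d\min\{1,\|X-X^*\|_\infty\}\big\}. \tag{5}
$$
In particular, $X^*$ is the unique minimizer of $\Phi_0$. For $\gamma>0$, every global minimizer of (2) satisfies $Q/n^2\le C\gamma$. If also $\gamma\le c/n$, it satisfies $\|X-X^*\|_\infty\le Cn\gamma$.

*Proof.* See Appendix E.

**Remark IV.4.** Let $\tau$ be small. By Theorems III.3(a) and IV.3(b), the threshold for a single outlier in $\Gamma$ has order exactly $d^2$. By Theorems III.3(d) and IV.3(a), the threshold for the worst $S^*$ has order exactly $d^2/\ell$ when $\tau\le c/d$. So the logarithmic gap between guaranteed recovery and guaranteed breakdown cannot be closed by any condition on $m(S^*)$ alone.

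**Remark IV.5.** These thresholds concern global minimizers. For $\rho\le\rho_0$ and $\tau\le c_0d$, Appendix E also shows that $X^*$ is a strict local minimizer of $\Phi_0$ for every $S^*$. Beyond the threshold, a well-initialized local method may therefore still return $X^*$, but only by missing the global minimum.

## V. Heavy-Tailed Outliers

We say that *recovery holds* if the conclusions of Theorem IV.3 hold.

**Corollary V.1.** Let $\rho\le\rho_0$ and $d=n^{\delta+o(1)}$ with $0<\delta\le1$. Suppose the entries of $S^*$ on $\Gamma$ are i.i.d., independent of $(\Lambda,\Gamma)$, and follow a fixed law with $\mathbb P(|S^*_{ij}|>t)\asymp t^{-a}$ as $t\to\infty$. With the constants of Theorems III.3 and IV.3, the following hold with high probability for $\gamma\in[0,1]$.

(i) For $\tau\le c$, recovery holds if $a>\frac{1+\delta}{2\delta}$, and (2) breaks down if $a<\frac{1+\delta}{2\delta}$.

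(ii) For $C\sqrt d\le\tau\le c_0d$, recovery holds if $a>1$.

(iii) If $a<1$, then (2) breaks down for every $\tau$.

*Proof.* See Appendix F.

With a negligible $\lambda$, Cauchy outliers thus cause breakdown for every $\delta<1$. Outliers of any polynomial tail cause breakdown once $\delta$ is small enough. If the outlier law is symmetric and $\rho$ is small, the convex formulation recovers $X^*$ in all these cases, because its guarantee does not involve the magnitudes [3].

The theorems also cover outliers of a common magnitude $A$, for which $m(S^*)\asymp dA$. The critical value of $A$ lies between the orders $d/\ell$ and $d$ when $\tau\le c$. It lies between the orders $n/\log n$ and $n$ when $C\sqrt d\le\tau\le c_0d$.

## VI. Conclusion

We have located, up to logarithmic factors, the outlier magnitude at which the global minimizers of the fixed-rank RMC formulation fail, for incoherent matrices of fixed rank and randomly placed outliers. The penalty on the unobserved entries, usually set close to zero, moves this threshold from about $d^2$ to about $nd$. We have not determined the exact logarithmic factors for $\tau\gg1/d$, the constants at the transitions $\tau\asymp\sqrt d$ and $\tau\asymp d$, or whether AManPG with continuation attains these thresholds.

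## Appendix A. Proof of Lemma III.1

Part (i) follows from Chernoff's inequality and a union bound. Part (iv) is the standard bound $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{n\pi}$ for a random graph with independent edges of probability at most $\pi\ge\log n/n$ [19, Theorem 5.2], applied to the bipartite graph $\Gamma$.

For (ii), put $q=n\pi$ and $\omega=20\log q$. For nonempty sets $I,J$, let
$$
t=\max\{|I|,|J|\},\qquad z=|G\cap(I\times J)|,\qquad\mu=\pi|I||J|.
$$
We claim that $\mu/2-\omega t\le z\le2\mu+\omega t$ for all $I,J$. There are at most $(en/t)^{2t}$ pairs with a given $t$.

If $t\ge n/q^2$, this count is at most $q^{6t}$. By Bernstein's inequality, each pair fails with probability at most $2e^{-3\omega t/8}=2q^{-7.5t}$.

If $t<n/q^2$, then $\mu\le t(t/n)^{1/2}$, so the lower bound is trivial. The upper bound fails with probability at most $(e\mu/\omega t)^{\omega t}\le(t/n)^{\omega t/2}$. Multiplying by the number of pairs gives at most $q^{-2t}$.

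Summing over $t\ge1$ proves the claim with high probability. Now use $t\le|I|+|J|$, apply the claim to $I=\{i:a_i>u\}$ and $J=\{j:b_j>v\}$, and integrate over $0\le u<\|a\|_\infty$ and $0\le v<\|b\|_\infty$. This gives (ii).

For (iii), let $\chi_{ij}$ be the indicator of $G$. Let $T$ be the supremum of $\sum_{i,j}(\pi-\chi_{ij})|Z_{ij}|$ subject to $\sum\|\alpha_i\|+\sum\|\beta_j\|\le1$. With independent random signs $\xi_{ij}$, symmetrization and the contraction principle [20] give
$$
\mathbb ET\le C\,\mathbb E\max\Big\{\max_i\Big\|\sum_j\xi_{ij}\chi_{ij}V_j^*\Big\|,\ \max_j\Big\|\sum_i\xi_{ij}\chi_{ij}U_i^*\Big\|\Big\}\le C\sqrt{q\log n}.
$$
The last step is Bernstein's inequality in each coordinate. Since $q/\log n\to\infty$, Markov's inequality gives $T=o(q)$ with high probability. ∎

## Appendix B. Proof of Theorem III.3

Let $X$ have rank at most $r$ and satisfy $\|X-X^*\|_\infty\le B$. Put $B'=B+K^2$, so that $\|X\|_\infty\le B'$. For (a)–(d), we construct $X'$ of rank at most $r$ with $\Phi_\gamma(X')<\Phi_\gamma(X)$. After transposing and relabeling, we may suppose in (a) and (b) that row 1 attains the line mass.

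*Parts (a) and (c).* Choose a basis of the row space of $X$ that has maximal volume among those formed by rows of $X$. By Cramer's rule, this gives $X=UV^\top$ with $\|U\|_\infty\le1$ and $\|V\|_\infty\le B'$. We pad the factors with zero columns if necessary.

Let $J$ be the set of columns observed in row 1. Let $s$ be a vector with each $s_j$ between $0$ and $S^*_{1j}$. Form $X'$ by making the replacements
$$
U_1\leftarrow(4d,0,\dots,0),\qquad V_j\leftarrow\big(s_j/(4d),0,\dots,0\big)\quad(j\in J).
$$
Only three kinds of entries change.

- For $j\in J$, we have $X'_{1j}=s_j$. The loss at this entry was at least $|S^*_{1j}|-B-\frac12$, and it becomes at most $|S^*_{1j}|-|s_j|+K^2$. The total change is at most $-\|s\|_1+3dB'$.
- For $j\in J$ and $i\ne1$, we have $|X'_{ij}|\le|s_j|/(4d)$. The observed entries of this kind add at most $4d^2B'+\|s\|_1/2$. The unobserved ones add at most $\tau\|s\|_2^2/(32d^2)$.
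- For $j\notin J$, the entry $(1,j)$ is unobserved and $|X'_{1j}|\le4dB'$. These entries add at most $8\tau d^2B'^2$.

With $C_3=8B'^2$, we obtain
$$
\Phi_\gamma(X')-\Phi_\gamma(X)\le-\tfrac12\|s\|_1+C_3(1+\tau)d^2+\frac{\tau\|s\|_2^2}{32d^2}. \tag{6}
$$

For (a), let $s$ be row 1 of $S^*$ scaled down to $\|s\|_1=8C_3d^2$. If $\tau\le1/(2C_3)$, the right side of (6) is at most $-C_3d^2$.

For (c), let $S^*$ vanish outside row 1. Spread the mass $\sigma=4C_3(1+\tau)d^2$ equally over the entries of $\Gamma$ in that row, of which there are at least $\rho d/2$. Take $s$ to be this row. The right side of (6) is at most $-\sigma/4+\tau\sigma^2/(16\rho d^3)$. This is negative when $C_3\tau(1+\tau)<\rho d$, which holds for $\tau\le c\sqrt d$.

*Part (b).* Let $X'$ equal $M$ on the observed entries of row 1 and vanish elsewhere. It has rank at most one and pays no penalty on $\bar\Omega$. Hence
$$
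\Phi_\gamma(X')-\Phi_\gamma(X)\le-m(S^*)+2d(B+\tfrac12)+2ndB'<0 .
$$

*Part (d).* Consider the first $k_0=\lfloor\ell/(4p)\rfloor$ rows. Call a column *private* to one of these rows if it meets that row in $\Gamma$ and meets the other $k_0-1$ rows in $\bar\Omega$. Since $(1-p)^{k_0}\ge d^{-1/2}$, a given row has no private column with probability at most $e^{-\rho\sqrt d}$. By Markov's inequality, with high probability a set $I$ of $k\ge k_0/2$ of these rows have private columns.

Choose one private column for each row in $I$, and call the resulting set $J$. Then $\Omega\cap(I\times J)$ consists of exactly $k$ entries. They lie in $\Gamma$, and no two share a line. Let $S^*$ equal $A=4K^2nd/k$ on these entries and vanish elsewhere. Then $m(S^*)=A\asymp d^2/\ell$.

For large $n$, we have $\Phi_\gamma(X)\ge k(A-B-\frac12)\ge3K^2nd$. The matrix $X'=A\mathbf 1_I\mathbf 1_J^\top$ agrees with $S^*$ on $\Omega$, so
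$$
\Phi_\gamma(X')\le2K^2nd+8K^4\tau nd^2 .
$$
This is smaller than $3K^2nd$ when $\tau\le c/d$.

*Part (e).* We have $\|X^*\|_1\ge\|X^*\|_F^2/K^2\ge n^2/K^2$. Lemma III.1(iii), applied to $Z=X^*$, and the Cauchy–Schwarz inequality give $\|\mathcal P_{\bar\Omega}X^*\|_F^2\ge cn^2$. The right derivative of $\Phi_0((1-t)X^*)$ at $t=0$ is therefore at most $2K^2nd-c\tau n$. This is negative for $\tau\ge Cd$. ∎

## Appendix C. Proof of Lemma IV.1

We use the following result [17, Lemma 1]. For every $P\in\mathbb R^{n\times s}$ and $\beta>0$, there is a diagonal matrix $\Theta$ with diagonal entries in $[0,1]$, at most $s/\beta$ of which differ from one, such that all leverage scores of $\Theta P$ are at most $\beta$. Every $u$ in the column space of $\Theta P$ then satisfies $\|u\|_\infty^2\le\beta\|u\|_2^2$, and hence
$$
\|u\|_\infty\le\beta\|u\|_1. \tag{7}
$$

Let $Y$ have rank at most $s$. Applying this result to both factors of $Y$ gives $\tilde Y=\Theta_1Y\Theta_2$. It equals $Y$ outside at most $2s/\beta$ lines, and (7) holds on its column space and its row space. We may assume $\tilde Y\ne0$.

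By Auerbach's lemma, the column space of $\tilde Y$ has a basis $\{u_l\}$ with $\|u_l\|_1=1$ whose coordinate functionals have norm one with respect to $\|\cdot\|_1$. Write $\tilde Y=\sum_lu_lv_l^\top$. Each $v_l$ lies in the row space and satisfies $\|v_l\|_1\le\|\tilde Y\|_1$. Let $a_i$ and $b_j$ be the Euclidean norms of the vectors $(u_l(i))_l$ and $(v_l(j))_l$. By (7),
$$
|\tilde Y_{ij}|\le a_ib_j,\qquad\|a\|_1\|b\|_1\le s^2\|\tilde Y\|_1,\qquad\|a\|_1\|b\|_\infty+\|a\|_\infty\|b\|_1\le2s^2\beta\|\tilde Y\|_1. \tag{8}
$$

Partition the unit sphere of $\mathbb R^s$ into $\nu=\nu(s)$ cells of diameter at most $1/(4s^2)$. Group the rows with $a_i>0$ by the cell containing the direction of $(u_l(i))_l$, and group the columns likewise. For each pair of groups $I,J$, there is $t_{IJ}\in[0,1]$ such that
$$
t_{IJ}\,a_ib_j\le|\tilde Y_{ij}|\le\big(t_{IJ}+1/(2s^2)\big)a_ib_j\qquad(i\in I,\ j\in J).
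$$
By (8), $\sum_{I,J}t_{IJ}\|a_I\|_1\|b_J\|_1\ge\|\tilde Y\|_1/2$. Apply Lemma III.1(ii) to each pair of groups. For any $\omega\ge20\log(n\pi)$, this gives
$$
\sum_G|\tilde Y_{ij}|\ge\big(\pi/4-2\nu^2s^2\omega\beta\big)\|\tilde Y\|_1\ge\frac\pi8\|\tilde Y\|_1,\qquad\text{where }\beta=\frac{\pi}{256\nu^2s^2\omega}. \tag{9}
$$

For (i), take $Y=D$, $s=2r$, $G=\Lambda$ and $\omega=20\ell$, and put $\tilde D=\tilde Y$. Since $\pi\ge p/2$, inequality (9) gives the first bound. Lemma III.1(ii) for $\Gamma$, together with (8), gives
$$
\sum_\Gamma|\tilde D_{ij}|\le\big(2\rho ps^2+2s^2\omega\beta\big)\|\tilde D\|_1\le\frac p{32}\|\tilde D\|_1 .
$$
This implies the second bound.

For (ii), let $Y$ be the entrywise square of $D$, which has rank at most $s=4r^2$. Take $G=\bar\Omega$ and $\omega=20\log n$. Then $\tilde Y$ is the entrywise square of $\hat D=\Theta_1^{1/2}D\Theta_2^{1/2}$. Since $\pi\ge1/2$, inequality (9) gives the claim. ∎

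## Appendix D. Proof of Lemma IV.2

Lemma IV.1(i) gives $Q\le\|\tilde D\|_1+Cn\ell/p\le17\varepsilon_0n^2$ for large $n$. We may assume $Q>0$.

*Step 1: the factorization.* We use a skeleton decomposition with random pivots. Draw $r$ row indices $I$ and $r$ column indices $J$, independently and uniformly. Let $P_1=U^*_I$ and $P_2=V^*_J$. By the Cauchy–Binet formula,
$$
\mathbb E\det(P_1)^2=r!\det(U^{*\top}U^*/n)\ge1,
$$
while $\det(P_1)^2\le K^{2r}$. The same holds for $P_2$. Thus, with probability at least $c$, both matrices have inverses of norm at most $C$.

By Markov's inequality, some such choice of $I,J$ also has the following two properties. The sum of $\min\{|D_{ij}|,1\}$ over the chosen lines is at most $CQ/n$, and its sum over $I\times J$ is at most $CQ/n^2$.

For small $\varepsilon_0$, the matrix $X_{IJ}=P_1P_2^\top+D_{IJ}$ is then invertible. Since $X$ has rank at most $r$, we get $X=X_{:J}X_{IJ}^{-1}X_{I:}=UV^\top$, where
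$$
U=U^*+D_{:J}P_2^{-\top},\qquad V^\top=\big(I_r+P_1^{-1}D_{IJ}P_2^{-\top}\big)^{-1}\big(V^{*\top}+P_1^{-1}D_{I:}\big).
$$
Hence $e_i\le C\|D_{iJ}\|$ for each row and $e_j\le C(Q/n^2+\|D_{Ij}\|)$ for each column. Summing gives $c_1nE\le Q$ for some $c_1=c_1(r,K)\in(0,1]$. In particular, $E\le C\varepsilon_0n$.

For a row $x$ and a column $y$, we have
$$
|D_{xy}|\le K(e_x+e_y)+e_xe_y,\qquad\min\{|D_{xy}|,1\}\le(K+1)(\bar e_x+\bar e_y). \tag{10}
$$
Thus $Q\le(K+1)nE$, which completes the first claim in (4).

Set $\eta=c_1/16$ and $\theta=\eta/(16K^2)$. Take $\varepsilon_0$ small enough that $E\le\theta n/8$.

*Step 2: the size of $\mathcal C$.* Let $k$ be the number of rows in $\mathcal C$. Apply Lemma III.1(ii) with $G=\Omega$ to their indicator and the vector of column errors $\bar e_y$. This gives
$$
\theta dk\le2pkE+20\ell(k+E).
$$
Hence $k\le40\ell E/(\theta d)$ for large $n$. The columns are treated in the same way.

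*Step 3: lines with large errors.* Write $w_x^*$ for the true factor row of line $x$, and $\Delta_x$ for its error. For any two lines $x,y$ that meet,
$$
|D_{xy}|\ge|\langle\Delta_x,w_y^*\rangle|-K(1+e_x)\bar e_y .
$$
If $e_y\le1$, this follows from $D_{xy}=\langle\Delta_x,w_y^*\rangle+\langle w_x^*+\Delta_x,\Delta_y\rangle$. If $e_y>1$, the right side is nonpositive.

Assumption II.1 gives $\sum_y|\langle\Delta_x,w_y^*\rangle|\ge ne_x/K$. Applying Lemma III.1(iii) to a matrix $Z$ supported on the single line $x$, we obtain
$$
\sum_{y\in G(x)}|D_{xy}|\ge\frac{n\pi e_x}{2K}-K(1+e_x)\sum_{y\in G(x)}\bar e_y. \tag{11}
$$

Let $\mathcal B=\{x:e_x>\eta\}$. For $x\in\mathcal B\setminus\mathcal C$ and $G=\Lambda$, we have $1+e_x\le2e_x/\eta$, so the right side of (11) is at least $de_x/(8K)$. Each entry belongs to two lines, and therefore
$$
d\sum_{x\in\mathcal B\setminus\mathcal C}e_x\le16K\mathcal L. \tag{12}
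$$

For $e_x\ge1$ and $G=\bar\Omega$, the right side of (11) is at least $ne_x/(4K)-2Ke_xE\ge ne_x/(8K)$. By the Cauchy–Schwarz inequality, $\sum_{y\in\bar\Omega(x)}D_{xy}^2\ge ne_x^2/(64K^2)$. Summing over these lines gives $\tau N_2\le C\mathcal L$.

*Step 4: lines with small errors.* Define
$$
Z_{xy}=\langle\Delta_x,w_y^*\rangle1_{x\notin\mathcal B}+\langle w_x^*,\Delta_y\rangle1_{y\notin\mathcal B}.
$$
If neither line is in $\mathcal B$, then $|D_{xy}-Z_{xy}|\le\eta(\bar e_x+\bar e_y)/2$. Otherwise $|Z_{xy}|\le K$. It follows that
$$
\|Z\|_1\ge Q-n|\mathcal B|-\eta nE,\qquad\mathcal L\ge\sum_\Lambda|Z_{xy}|-2Kd|\mathcal B|-\eta dE .
$$
Lemma III.1(iii) and $Q\ge c_1nE$ now give
$$
\mathcal L\ge\big(c_1/2-2\eta-o(1)\big)dE-Cd|\mathcal B|\ge c_1dE/4-Cd|\mathcal B| .
$$
By (12) and Step 2, $d|\mathcal B|\le C\mathcal L+C\ell E$. Since $\ell=o(d)$, we conclude that $dE\le C\mathcal L$. Finally, $N\le2E+\sum_{x\in\mathcal B\setminus\mathcal C}e_x$, so (12) gives $dN\le C\mathcal L$. ∎

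## Appendix E. Proof of Theorem IV.3

Work on the event of Lemma III.1, and write $m=m(S^*)$. Let $c_*$ be the constant in conditions (a)–(d). We use small constants $\varepsilon_1=\varepsilon_0/16$ and $\varepsilon_2<\theta$, and a large constant $C_1$. We fix $\varepsilon_2,\rho_0,c_0,C_1$ first and $c_*$ last. The generic constants $C$ below depend on none of these choices.

If $\tau\le C_1\ell$, condition (c) implies condition (a) with constant $C_1c_*$. We may therefore assume $\tau\ge C_1\ell$ in case (c). The same inequality holds in case (d) for large $n$.

*Step 1: a global bound on the gain.* We claim that
$$
\mathcal G\le\tfrac34\mathcal L+\varepsilon_1nd. \tag{13}
$$
In case (b), this follows from $\mathcal G\le c_*d^2$. In case (a), each exceptional line of $\tilde D$ contributes at most $m$. Lemma IV.1(i) then gives
$$
\mathcal G\le\tfrac12\mathcal L+C\ell m/p\le\tfrac12\mathcal L+Cc_*nd .
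$$

In cases (c) and (d), the exceptional lines of $\hat D$ contribute at most $Cm\log n\le Cc_*nd$. The entries outside the exceptional lines of $\tilde D$ contribute at most $\mathcal L/2$. Every remaining entry lies in one of $k\le C\ell/p$ lines and satisfies $D_{ij}=\hat D_{ij}$.

By Lemma III.1(iv), any $k$ rows or $k$ columns of $1_\Gamma$ form a matrix of operator norm at most $C\sqrt d+p\sqrt{kn}\le C\sqrt{d\ell}$. The singular value decomposition gives nonnegative vectors $a,b$ with $|\hat D_{ij}|\le a_ib_j$ and $\|a\|_2\|b\|_2\le\sqrt{2r}\|\hat D\|_F$. By Lemma IV.1(ii), the remaining entries thus contribute at most
$$
C\sqrt{d\ell}\,\|\hat D\|_F\le C\sqrt{nd\ell\mathcal L/\tau}\le\tfrac14\mathcal L+Cnd/C_1 .
$$
This proves (13) for large $C_1$ and small $c_*$.

If $\Phi_0(X)-\Phi_0(X^*)\ge\varepsilon_1nd$, then (5) holds because $pQ\le nd$. Otherwise (3) and (13) give
$$
\mathcal L\le(8\varepsilon_1+4K^4c_0)nd\le\varepsilon_0nd
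$$
for small $c_0$. Lemma IV.2 now applies, and it implies $N\le Cn$.

*Step 2: a relative bound on the gain.* We show that $\mathcal G\le\mathcal L/4$, using $\mathcal L\ge c(dN+\tau N_2)$.

*Cases (a) and (c).* Put $T=\varepsilon_2d/\ell$, which exceeds one for large $n$, and let $H=\{x:e_x>T\}$. The lines in $H$ contribute at most $m|H|$ to $\mathcal G$. In case (a), we use $|H|\le N/T+|\mathcal C|$. In case (c), we use $|H|\le N_2/T^2$. These give, respectively,
$$
m|H|\le\frac{Cc_*}{\varepsilon_2}\,dN\qquad\text{and}\qquad m|H|\le\frac{c_*}{\varepsilon_2^2}\,\tau N_2 .
$$
The other lines satisfy $\sum_{x\notin H}e_x\le N+T|\mathcal C|\le CN$. By (10) and Lemma III.1(i),(ii), the entries outside $H$ contribute at most
$$
C\big(\rho dN+\rho pN^2+\ell TN\big)\le C(\rho+\varepsilon_2)\,dN .
$$

*Case (b).* If $N\ge\varepsilon_2d$, then $\mathcal G\le c_*d^2\le(c_*/\varepsilon_2)dN$. Otherwise $E<\theta d$, so $\mathcal C$ is empty and $\sum_xe_x\le N$. Then (10) gives
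$$
\mathcal G\le2K\rho dN+N^2\le(2K\rho+\varepsilon_2)\,dN. \tag{14}
$$

*Case (d).* Let $N_1=\sum_xe_x$. By the Cauchy–Schwarz inequality, $N_1\le N+\sqrt{|\mathcal C|N_2}$. Also $\sum_xe_x^2\le E+N_2$. From (10) and Lemma III.1(i),(iv),
$$
\mathcal G\le2K\rho dN_1+\rho pN_1^2+C\sqrt d\,(E+N_2).
$$
The bound on $|\mathcal C|$ in (4) gives
$$
d\sqrt{|\mathcal C|N_2}\le d^{3/2}|\mathcal C|+\sqrt d\,N_2\le o(dN)+\sqrt d\,N_2,\qquad p|\mathcal C|N_2\le C\ell N_2 .
$$
Hence $\mathcal G\le(C\rho+o(1))dN+C\sqrt d\,N_2$.

In every case, $\mathcal G\le\mathcal L/4$ once $\varepsilon_2$, $\rho_0$ and then $c_*$ are small enough. In case (d), we also take the constant in $\tau\ge C\sqrt d$ large enough.

*Step 3: conclusion.* By (4), $\tau Q/n\le c_0pQ\le Cc_0\mathcal L$. For small $c_0$, inequality (3) therefore gives
$$
\Phi_0(X)-\Phi_0(X^*)\ge\mathcal L/2\ge cdE .
$$
Now (4) gives $dE\ge cpQ$, and (10) gives $E\ge c\min\{1,\|D\|_\infty\}$. This proves (5).

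If $X$ minimizes $\Phi_\gamma$, then
$$
\Phi_0(X)\le\Phi_\gamma(X)+\gamma|\Omega|/2\le\Phi_0(X^*)+\gamma nd .
$$
Substituting this in (5) proves the two error bounds.

For Remark IV.5, let $X$ tend to $X^*$. Then $\mathcal L$, $Q$ and $E$ tend to zero, so $\mathcal C$ is eventually empty and $N=2E$. Inequality (14) holds with no condition on the size of $S^*$, and Step 3 applies. ∎

## Appendix F. Proof of Corollary V.1

With high probability, $|\Gamma|\asymp nd$, and so $\|S^*\|_\infty=n^{(1+\delta)/a+o(1)}$. Since $m(S^*)\ge\|S^*\|_\infty$, Theorem III.3(a),(b) gives both breakdown statements.

Now let $a>1$, fix $\varepsilon>0$, and put $T=n^{(1+\delta)/a+\varepsilon}$. With high probability, no outlier exceeds $T$ in absolute value. After truncation at $T$, the mass of a line is a sum of independent variables in $[0,T]$ with total mean $O(d)$. Bernstein's inequality and a union bound give $m(S^*)=O(d+T\log n)$ with high probability.

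For small $\varepsilon$, this bound is $o(nd/\log n)$. If $a>(1+\delta)/(2\delta)$, which forces $a>1$, it is also $o(d^2/\ell)$ for small $\varepsilon$. Theorem IV.3(d) and (a) give the two recovery statements. ∎
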